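\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[One rotating voltage pattern in three-dimensional EIT]{One Rotating Voltage Pattern in Three-Dimensional Electrical Impedance Tomography: Generic Uniqueness and Tumor Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

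\begin{abstract}
We study the continuum model of Electrical Impedance Tomography in a smooth three-dimensional body of revolution when a single voltage pattern is rotated about the axis. The data depend on three variables, as does the conductivity, and the applied voltages span a subspace of infinite codimension. For a Baire-generic pattern we prove four global uniqueness theorems. A Baire-generic smooth scalar conductivity is determined among all smooth scalar conductivities. Any two smooth scalar conductivities whose logarithms are entire in the angle are distinguished, and for this an explicit pattern also suffices. For bounded measurable tensors that are scalar and independent of the angle in a common wedge, however thin, the whole Dirichlet-to-Neumann map is determined. Finally, the shape of every uniformly more conductive anisotropic tumor with connected complement in a homogeneous background is determined. The main tool is continuation to imaginary rotation angles, which turns the conductivity equation into a wave equation.
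\end{abstract}

\maketitle

\section{Introduction and Problem Description}

This paper studies the rotation scheme of Electrical Impedance Tomography (EIT) in three dimensions. The body is a bounded domain $Q\subset\R^3$ with connected $C^\infty$ boundary, invariant under the rotations $R_\theta$ about the $x_3$-axis. A \emph{conductivity tensor} is a real, symmetric, bounded, measurable and uniformly positive definite matrix function $A$ on $Q$. A boundary voltage $f$ produces the potential $u$ with
\begin{equation}\label{pde}
\dv(A\nabla u)=0\ \text{ in }Q,\qquad u=f\ \text{ on }\partial Q,
\end{equation}
and the boundary current $\Lambda_Af=\nu\cdot A\nabla u$.

In their optimal control approach to breast cancer detection, Abdulla, Bukshtynov and Seif \cite{ABS} enlarge the data by shifting one voltage pattern cyclically over the electrodes. In their planar computations this is the step that makes the larger tumors visible. They expect it to lead to a well-posed reduced problem, but they prove no uniqueness theorem. For a three-dimensional body and a continuum of electrodes, their scheme leads to the following question.

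\smallskip
{\bf Rotational Inverse EIT Problem:} {\it Given one voltage pattern $U$ and the currents $\Lambda_A(U\circ R_\theta)$, $0\le\theta<2\pi$, find $A$.}
\smallskip

In a disk this is usually Calder\'on's problem \cite{Cal} in disguise, because the rotations of a pattern with no vanishing Fourier coefficient span a dense set of voltages. In three dimensions no pattern has this property. Each angular mode consists of the voltages $g\,e^{ik\phi}$, with an arbitrary profile $g$ along the meridian, and the rotations of $U$ supply only one profile for each $k$. The problem is \emph{formally determined}: the data depend on three variables, while the kernel of $\Lambda_A$ depends on four.

The global uniqueness theorems of Sylvester and Uhlmann \cite{SU} and of Caro and Rogers \cite{CR} use all boundary voltages. Partial data theorems \cite{KSU,UW} use all voltages on an open part of the boundary, so their data still depend on four variables. Fewer experiments are known to suffice for finite-dimensional classes of conductivities \cite{AS,H19}. For many such classes, and for their countable unions, even one random experiment suffices \cite{ASS,H26}. Klibanov \cite{Kl} treats a one-parameter family of sources, in an approximate model obtained by truncating a series in the parameter. For radial potentials, Ramm \cite{Ra} showed that a sparse set of angular momenta is enough. For inclusions, Isakov's theorem \cite{Is} and the monotonicity method \cite{HU} again use all voltages or currents on an open set, and Alessandrini \cite[Section 3]{Al} asks whether a limited sample would do.

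We prove global uniqueness for the Rotational Inverse EIT Problem in four infinite-dimensional settings, with no smallness assumption. The settings are generic smooth conductivities, smooth conductivities with logarithm entire in the angle, measurable tensors that are scalar and angle-independent in a wedge, and shapes of conductive anisotropic tumors. The pattern is generic in the sense of Baire, and in the second setting it can also be written down. We know of no earlier uniqueness theorem for these data. The second result is similar in spirit to the theorem of Rakesh and Uhlmann \cite{RU} on another formally determined problem, backscattering by angularly controlled potentials. We do not decide whether some pattern distinguishes \emph{all} pairs of smooth conductivities.

The obstacle is that the complex geometrical optics solutions of \cite{SU} do not have the available boundary values. We overcome it in two ways. First, we construct such solutions whose low angular modes are superexponentially small, so that they can be placed in the tail of a pattern. Second, we continue potentials to imaginary angles, where they solve a wave equation. Energy estimates then carry information from the measured modes to the unmeasured ones.

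Several ingredients come from earlier work. Solutions concentrated on planes were used by Greenleaf and Uhlmann \cite{GU}, and our solution operator is a rotation average of H\"ahner's \cite{Ha}. A reduction of Calder\'on's problem to a wave equation, for coefficients independent of one variable, appears in \cite{DKLS}. The tumor theorem uses monotonicity and localized potentials \cite{Ge,HU}. The category arguments are modeled on those for universal series \cite{GE}.

Section~\ref{s2} fixes the notation and Section~\ref{s3} states the optimal control problem. The results are formulated in Section~\ref{s4} and proved in Section~\ref{s5}. Section~\ref{s6} contains the conclusions.

\section{Notations}\label{s2}

\begin{itemize}
\item $(r,\phi,x_3)$ are cylindrical coordinates, and $\Omega=\{(r,x_3):r>0,\ (r,0,x_3)\in Q\}$ is the meridian section. We write $\nabla'=(\partial_r,\partial_{x_3})$ and $dy=dr\,dx_3$. For an open interval $\Theta$, the \emph{wedge} $Q_\Theta$ is $\{x\in Q:r>0,\ \phi\in\Theta\}$.

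\item Potentials and voltages may be complex, and functions on $Q$ are identified with their traces. The pairing $\langle\cdot,\cdot\rangle$ of $H^{-1/2}(\partial Q)$ and $H^{1/2}(\partial Q)$ is bilinear, and $\Lambda_A$ is symmetric for it.

\item $T_\theta u=u\circ R_\theta$, and $\Pi_k=\frac1{2\pi}\int_0^{2\pi}e^{-ik\theta}T_\theta\,d\theta$ is the projection on the $k$-th \emph{mode}. Sobolev norms are chosen rotation invariant, so the modes are orthogonal.

\item A \emph{pattern} is an element $U$ of the Fr\'echet space $C^\infty(\partial Q;\R)$. The complex linear span of $\{\Pi_kU\}_{k\in\Z}$ is denoted by $V(U)$. A set is \emph{residual} if it contains a countable intersection of dense open sets.

\item A \emph{profile} is a rotation invariant function $h\in C_c^\infty(\R^3\setminus\{r=0\})$, with norm $\|h\|=\|h\|_{C^2(\R^3)}$. Thus $|h|\le Cr^2\|h\|$ and $|\nabla h|\le Cr\|h\|$. We fix a sequence $(g_j)_{j\ge0}$ that is dense among the real profiles. The axis has zero capacity, so the functions $g_je^{ik\phi}$ span a dense subspace of $H^1(Q)$.

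\item $\Sigma$ is the set of scalar conductivities $\sigma=e^{2\gamma}$ with $\gamma\in C^\infty(\overline Q;\R)$, in the $C^\infty$ topology. We put $q=\Delta\gamma+\nabla\gamma\cdot\nabla\gamma$. Then $\dv(\sigma\nabla u)=0$ if and only if $(\Delta-q)(e^\gamma u)=0$, and $\Delta-q:H^1_0(Q)\to H^{-1}(Q)$ is invertible.
\end{itemize}

\section{Optimal Control Problem}\label{s3}

Apply the $m$ rotated patterns $U^j=T_{2\pi j/m}U$ and record the currents $I^j$. With the voltages held fixed, the continuum form of Problem $\mathcal K$ of \cite{ABS} is to minimize
\begin{equation}\label{cost}
\mathcal K_m(A)=\frac1m\sum_{j=1}^m\|\Lambda_AU^j-I^j\|^2_{H^{-1/2}(\partial Q)}
\end{equation}
over a control set. Its behavior as $m\to\infty$ is governed by the following relation. We say that $A_1$ and $A_2$ have \emph{the same $U$-data} if $\Lambda_{A_1}T_\theta U=\Lambda_{A_2}T_\theta U$ for all $\theta$. We always write $B=\Lambda_{A_1}-\Lambda_{A_2}$. If the $U$-data are the same, integration in $\theta$ and the symmetry of $B$ give
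\begin{equation}\label{ann}
Bf=0,\qquad\langle Bg,f\rangle=0\qquad\text{for all }f\in V(U),\ g\in H^{1/2}(\partial Q).
\end{equation}

\section{Main Results}\label{s4}

\begin{definition}
A pattern $U$ \emph{determines} $\sigma\in\Sigma$ if no other element of $\Sigma$ has the same $U$-data. A conductivity $\sigma=e^{2\gamma}\in\Sigma$ is \emph{angularly entire} if $\|\Pi_k\gamma\|_{L^\infty(Q)}^{1/|k|}\to0$ as $|k|\to\infty$.
\end{definition}

No analyticity in $r$ or $x_3$ is required. Every smooth $\gamma$ with finitely many modes qualifies, so the angularly entire conductivities are dense in $\Sigma$.

There is one residual set $\cU$ of patterns, depending only on $Q$, for which the following four theorems hold.

\begin{theorem}[Generic uniqueness]\label{T1}
For every $U\in\cU$, the conductivities determined by $U$ form a residual subset of $\Sigma$. Moreover, for every angularly entire $\sigma$, the patterns that determine $\sigma$ form a residual set.
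\end{theorem}

Here the competing conductivity is an arbitrary element of $\Sigma$. For the next theorem, let $j(k)$ be the exponent of $2$ in $k$, and define the pattern
\begin{equation}\label{explicit}
U_*=\sum_{k\ge1}\frac{2^{-k}\,g_{j(k)}\cos k\phi}{1+\|g_{j(k)}\cos k\phi\|_{C^k(\R^3)}} .
\end{equation}

\begin{theorem}[Angularly entire conductivities]\label{T2}
Let $U\in\cU$ or $U=U_*$. Two angularly entire conductivities with the same $U$-data are equal.
\end{theorem}

\begin{theorem}[Measurable tensors]\label{T3}
Let $U\in\cU$, and let $A_1,A_2$ be conductivity tensors with the same $U$-data. Suppose that in some wedge $Q_\Theta$ they have the form $A_i=\rho_i(r,x_3)\Id$, $i=1,2$. Then $\Lambda_{A_1}=\Lambda_{A_2}$.
\end{theorem}

The wedge may be arbitrarily thin, and the functions $\rho_i$ are unknown. In this class every uniqueness theorem for complete data therefore holds for one rotating pattern. For example, if $A_1,A_2$ are also scalar and Lipschitz, then $A_1=A_2$ by \cite{CR}.

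\begin{definition}
A conductivity tensor $A$ \emph{has the tumor} $D$ if $D\Subset Q$ is open, $Q\setminus\overline D$ is connected, $A=\Id$ outside $D$, and $A\ge(1+\varepsilon)\Id$ in $D$ for some $\varepsilon>0$.
\end{definition}

\begin{theorem}[Tumor detection]\label{T4}
Let $U\in\cU$. If $A_1,A_2$ have the tumors $D_1,D_2$ and the same $U$-data, then $\overline{D_1}=\overline{D_2}$. If $\overline{D_1}$ misses a closed half-plane bounded by the axis, then also $\Lambda_{A_1}=\Lambda_{A_2}$.
\end{theorem}

The first assertion allows any number of components, rough boundaries, and tumors that meet or encircle the axis.

\begin{corollary}[Convergence of optimal controls]\label{C}
Let $W\subset\Sigma$ be compact and let $\sigma^*\in W$. Suppose that $U$ determines $\sigma^*$, or that $U\in\cU\cup\{U_*\}$ and all elements of $W$ are angularly entire. If $\max_j\|I^j-\Lambda_{\sigma^*}U^j\|_{H^{-1/2}}\le\delta_m\to0$, then $\mathcal K_m$ has minimizers in $W$, and they converge to $\sigma^*$ as $m\to\infty$.
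\end{corollary}

\begin{remark}
It is not enough that every mode of $U$ be nonzero. This holds for $U=e^{x_1}\cos x_2$, yet the rotations of this function solve the equation in \eqref{pde} for every tensor $\operatorname{diag}(1,1,a(x))$ and give the same currents. Take $a=2$ in a small ball off the axis and $a=1$ elsewhere. Then $\Lambda_A\ne\Lambda_{\Id}$, by \eqref{mono} below with $f=x_3$. So Theorem~\ref{T3} fails for this pattern.
\end{remark}

\section{Proofs of the Main Results}\label{s5}

\subsection{Choice of the pattern}

All density statements come from one observation, which we call \emph{tail replacement}. Suppose that for each $N$ we have a pattern $F_N$ with no modes $|k|\le N$. For any pattern $U$ and sufficiently small $\varepsilon_N>0$,
\[
U_N=\sum_{|k|\le N}\Pi_kU+\varepsilon_NF_N\longrightarrow U\ \text{ in }C^\infty,\qquad V(U_N)\supset V(F_N).
\]

We need two families of sequences $c=(c_k)_{k\in\Z}$. The set $\cS(s,M)$ consists of those with $|c_0|\le M$ and
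\[
c_k=k\int_\theta^{\theta+2\pi}K(\phi)e^{-ik\phi}\,d\phi\qquad(k\ne0),
\]
where $\theta\in[0,2\pi]$, and $K$ is holomorphic with $|K|\le M$ in the rectangle $(\theta,\theta+2\pi)+i(-s,s)$. The function $K$ need not be periodic. The set $\cS'(\Theta,M)$ consists of the sequences $c_k=\kappa(e^{-ik\phi})$, where $\kappa$ is a distribution on the circle with $\|\kappa\|_{H^{-1}}\le M$, whose restriction to $\Theta$ extends holomorphically to $\Theta+i\R$ with modulus at most $M$. By Montel's theorem and weak compactness, both sets are compact in the product topology of $\C^\Z$.

\begin{lemma}\label{L1}
There is a residual set $\cU_0$ of patterns $U$ with the following properties. In {\rm(ii)} and {\rm(iii)}, $\ell\in H^{-1/2}(\partial Q)$ vanishes on $V(U)$, $j\geq0$, and $c_k=\langle\ell,g_je^{-ik\phi}\rangle$.
\begin{enumerate}
\item[(i)] For each $j$, $\dist_{H^{1/2}}(g_je^{ik\phi},V(U))\le1/k$ for infinitely many $k>0$.
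\item[(ii)] If $c\in\cS(s,M)$, then $|c_k|\le2\pi M|k|e^{-s|k|}$ for $k\ne0$.
\item[(iii)] If $c\in\cS'(\Theta,M)$, then $c_k=0$ for $k\ne0$.
\item[(iv)] Let $D\Subset Q$ be open with $Q\setminus\overline D$ connected, and let $O\subset Q\setminus\overline D$ be open and nonempty. For each $n$ there is a harmonic function $u^0$ in $Q$, with trace in $V(U)$, such that $\int_O|\nabla u^0|^2>n\int_D|\nabla u^0|^2$.
\end{enumerate}
Properties {\rm(i)} and {\rm(ii)} also hold for $U_*$.
\end{lemma}

\begin{proof}
\emph{Step 1. Long blocks with one profile.} It suffices to consider rational $s,M$ and intervals $\Theta$ with rational endpoints. Enumerate the corresponding compact sets as $\cS_1,\cS_2,\dots$. For each $N\geq 1$ there are an integer $L_N>N$ and $0<\eta_N\le1/(N+1)$ with the following property. If $i\le N$, $c\in\cS_i$, and $|c_k|\le N\eta_N$ for $N<|k|\le L_N$, then some $c'\in\cS_i$ vanishes for $|k|>N$ and satisfies $|c_k-c_k'|\le1/N$ for $|k|\le N$. Otherwise we could take counterexamples with $L_N\to\infty$ and $\eta_N\to0$, and a limit point of them would serve as $c'$.

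For fixed $j$ and $N$, the condition
\begin{equation}\label{block}
\dist_{H^{1/2}}(g_je^{ik\phi},V(U))<\eta_N\qquad(N<|k|\le L_N)
\end{equation}
is open in $U$. Tail replacement with $F_N=\sum_{N<k\le L_N}g_j\cos k\phi$ shows that the union of these open sets over $N\ge N_0$ is dense. Hence, for a residual set of $U$, condition \eqref{block} holds for every $j$ and infinitely many $N$.

Such a pattern satisfies (i). In (ii) and (iii) we have $|c_k|\le\|\ell\|\eta_N$ on the blocks, so $c$ is a limit of finitely supported elements of the same compact set. For a finitely supported element of $\cS(s,M)$, the function $K$ is a trigonometric polynomial. It is bounded by $M$ in the whole strip $|\operatorname{Im}z|\le s$, and shifting the contour gives the bound in (ii). For a finitely supported element of $\cS'(\Theta,M)$, the distribution $\kappa$ is a trigonometric polynomial bounded on a vertical line, so it is constant. Passing to the limit proves (ii) and (iii).

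\emph{Step 2. Localized potentials.} Let $E\subset Q$ be a finite union of closed dyadic cubes. Let $E'\subset Q$ be a closed ball, with rational center and radius, in the unbounded component of $\R^3\setminus E$. There are countably many such pairs, and in (iv) we can choose one with $D\subset E$ and $E'\subset O$. For fixed $E,E',n$, the existence of a harmonic $u^0$ with trace in $V(U)$ and
\begin{equation}\label{loc}
\int_{E'}|\nabla u^0|^2>n\int_E|\nabla u^0|^2
\end{equation}
is an open condition on $U$. We show that it is dense.

By the Runge--Walsh theorem \cite{Ga}, there are real harmonic polynomials $p_i$ that converge uniformly to $0$ near $E$ and to $\operatorname{Re}(x_1+ix_2)^{N+1}$ near $E'$. The differential operator $P=\partial_\phi\prod_{k=1}^N(\partial_\phi^2+k^2)$ commutes with $\Delta$ and annihilates exactly the modes $|k|\le N$. So $Pp_i$ is a harmonic polynomial without these modes. It converges with all derivatives to $0$ on $E$ and to a nonconstant function on $E'$. For large $i$ it satisfies \eqref{loc}, and we take its trace as $F_N$. Intersecting over $E,E',n$ and with the set from Step 1 gives $\cU_0$.

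\emph{Step 3. The explicit pattern.} The space $V(U_*)$ contains $g_je^{ik\phi}$ whenever $k/2^j$ is an odd integer. This gives (i). In (ii), extend $K$ periodically. It is then holomorphic in the strip $|\operatorname{Im}z|<s$, except on the cuts $\operatorname{Re}z\in\theta+2\pi\Z$. Its Fourier coefficients vanish when $k/2^j$ is odd, so
\[
\sum_{l=0}^{2^{j+1}-1}(-1)^lK(z+2^{-j}\pi l)=0 .
\]
This holds for almost all real $z$, and by continuation in the strip away from the translated cuts. Near a cut of $K$, every term with $l\ne0$ is holomorphic. Hence $K$ extends across its cuts, and shifting the contour gives (ii).
\end{proof}

\subsection{Imaginary rotation angles}

Let $\rho\in L^\infty(\Omega)$ have a positive lower bound. Let $H$ be the space of rotation invariant elements of $H^1_0(Q)$, and let $X$ be the weighted $L^2$ space on $\Omega$, with the norms
\[
\|w\|_H^2=\int_\Omega\rho|\nabla'w|^2\,r\,dy,\qquad\|p\|_X^2=\int_\Omega\rho|p|^2\,r^{-1}dy .
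\]
The inclusion $J$ of $X\cap H$ into $H$ is a closed, densely defined operator from $X$ to $H$. It is injective, and its range is dense because the axis has zero capacity. Therefore
\[
\cA(w,p)=(Jp,J^*w)
\]
is self-adjoint on $\cE=H\oplus X$, and $\ker\cA=\{0\}$. The unitary group $e^{it\cA}$ is a wave group on $\Omega$.

Suppose that $w\in H^1_0(Q)$ solves $-\dv(\rho\nabla w)=\rho G$ in $Q_\Theta$, with $G\in L^2(Q)$. Regard $Y=(w,\partial_\phi w)$ as a function of $\phi$. Then $Y\in L^2(\Theta;\cE)$, and in the sense of distributions
\begin{equation}\label{system}
Y'=\cA Y-(0,r^2G).
\end{equation}
The first component of this equation is the definition of $\partial_\phi w$. The second is the weak formulation with test functions $\chi(\phi)\psi$, where $\chi\in C_c^\infty(\Theta)$ and $\psi\in X\cap H$. These are admissible because $\psi/r\in L^2(Q)$.

\begin{lemma}\label{L2}
Let $\cV(z)$ be an entire function with values in the bounded operators on $\cE$, and let $F(z)$ be an entire $\cE$-valued function. Suppose that $Y\in H^1(\Theta;\cE)$ solves $Y'=(\cA+\cV)Y+F$ on a bounded interval $\Theta$. Then $Y$ extends holomorphically to $\Theta+i\R$, and
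\[
\|Y(\phi+it)\|\le e^{s\sup\|\cV\|}\big(\|Y(\phi)\|+s\sup\|F\|\big)\qquad(|t|\le s),
\]
where the suprema are taken over $\Theta+i[-s,s]$.
\end{lemma}

\begin{proof}
In $L^2(\Theta;\cE)$ solve
\[
\partial_t\widetilde Y=i\big(\cA\widetilde Y+\cV(\phi+it)\widetilde Y+F(\phi+it)\big),\qquad\widetilde Y|_{t=0}=Y.
\]
This is a smooth bounded perturbation of a unitary group. The initial value lies in $H^1(\Theta;\cE)$ and, by its equation, in the domain of $\cA$. Hence $\widetilde Y$ is continuous in $t$ with values in $H^1(\Theta;\cE)$, and is $C^1$ in $t$ with values in $L^2(\Theta;\cE)$.

Differentiate Duhamel's formula in $t$ and in $\phi$. Since $\cV$ and $F$ are holomorphic, $Z=(\partial_t-i\partial_\phi)\widetilde Y$ is a mild solution of $\partial_tZ=i(\cA+\cV)Z$. Its initial value is $i\big((\cA+\cV)Y+F-Y'\big)=0$. So $Z=0$, and $\widetilde Y$ is holomorphic in $\phi+it$. The estimate is Gronwall's inequality for fixed $\phi$.
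\end{proof}

\subsection{Smooth conductivities}

\begin{lemma}\label{L3}
Let $U\in\cU_0\cup\{U_*\}$, and let $\sigma_1,\sigma_2\in\Sigma$ have the same $U$-data. Then $\gamma_1=\gamma_2$ and $\partial_\nu\gamma_1=\partial_\nu\gamma_2$ on $\partial Q$. For all solutions $u_i\in H^1(Q)$ of $\dv(\sigma_i\nabla u_i)=0$,
\begin{equation}\label{identity}
\langle Bu_1,u_2\rangle=\int_Q(q_1-q_2)\,e^{\gamma_1}u_1\,e^{\gamma_2}u_2\,dx .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda^q$ be the Dirichlet-to-Neumann map of $\Delta-q$, so that $\Lambda_\sigma=e^\gamma(\Lambda^q-\partial_\nu\gamma)e^\gamma$. The operator $\Lambda^0$ is pseudodifferential with principal symbol $|\xi|$ \cite{SU2}, and $\Lambda^q-\Lambda^0$ is compact on $L^2(\partial Q)$.

Let $\psi\in C^\infty(\partial Q)$ vanish near the axis, and put $b_k=\langle B(g_je^{ik\phi}),\psi e^{-ik\phi}\rangle$. Since $\|\psi e^{-ik\phi}\|_{H^{1/2}}=O(k^{1/2})$, Lemma~\ref{L1}(i) and \eqref{ann} give $b_k\to0$ along a sequence $k\to\infty$. On the other hand $|d\phi|=1/r$ on $\partial Q$, so
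\[
k^{-1}b_k\to\int_{\partial Q}(\sigma_1-\sigma_2)g_j\psi\,r^{-1}dS.
\]
Thus $\sigma_1=\sigma_2$ on $\partial Q$. Then $B$ is multiplication by $\sigma_1\partial_\nu(\gamma_2-\gamma_1)$ plus a compact operator on $L^2(\partial Q)$. Hence $b_k\to\int_{\partial Q}\sigma_1\partial_\nu(\gamma_2-\gamma_1)g_j\psi\,dS$, and the normal derivatives agree too. Now \eqref{identity} is Green's formula.
\end{proof}

For a horizontal unit vector $\omega$, define $\omega^\perp$ by $\partial_\phi(\omega\cdot x)=\omega^\perp\cdot x$, and put $\zeta_\omega(x)=x_3+i\omega\cdot x$.

\begin{lemma}\label{L4}
In the situation of Lemma~\ref{L3}, suppose that
\begin{equation}\label{moments}
\int_Q(q_1-q_2)\,a(\omega^\perp\cdot x)\,e^{\lambda\zeta_\omega}\,dx=0
\end{equation}
for all $\omega$, all $\lambda\in\R$ and all real $a\in C_c^\infty((0,\infty))$. Then $\sigma_1=\sigma_2$.
\end{lemma}

\begin{proof}
Replacing $\omega$ by $-\omega$ and conjugating gives \eqref{moments} for $a$ supported in $(-\infty,0)$. By dominated convergence it then holds for $a(t)=e^{\mu t}$, $\mu\in\R$. So the entire function $\xi\mapsto\int_Q(q_1-q_2)e^{\xi\cdot x}dx$ vanishes at
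\[
\xi=\mu\omega^\perp+\lambda(e_3+i\omega),\qquad\omega=(\cos\alpha,\sin\alpha,0),
\]
for real $(\mu,\lambda,\alpha)$, and hence for complex ones. This map of $\C^3$ has nonzero Jacobian at $\mu=1$, $\lambda=0$. Therefore $q_1=q_2$. The functions $e^{\gamma_1}$ and $e^{\gamma_2}$ now solve the same Dirichlet problem for $\Delta-q_1$, so they are equal.
\end{proof}

Let $\sigma$ be angularly entire. The modes $\Pi_k\gamma$ are bounded in every $C^n(\overline Q)$, so by interpolation they decay superexponentially in every $C^n(\overline Q)$. Hence
\[
\gamma_z=\sum_ke^{ikz}\Pi_k\gamma,\qquad q_z=\Delta\gamma_z+\nabla\gamma_z\cdot\nabla\gamma_z
\]
are entire in $z$, with values in every $C^n(\overline Q)$. For real $z$ they equal $T_z\gamma$ and $T_zq$.

\begin{lemma}\label{L5}
Let $\sigma\in\Sigma$, and let $a\equiv1$ or $a\in C_c^\infty((2\delta,\infty))$ with $\delta>0$. For real $\tau$ with $|\tau|$ large there are solutions $u_\tau$ of $\dv(\sigma\nabla u_\tau)=0$ with $\|u_\tau\|_{H^4(Q)}\le e^{C|\tau|}$ and
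\begin{equation}\label{cgo}
e^{-\tau\zeta_\omega}e^\gamma u_\tau\to a(\omega^\perp\cdot x)\ \text{ in }L^2(Q)\qquad(|\tau|\to\infty).
\end{equation}
In the second case, if $\sigma$ is angularly entire, then $u_\tau^{\rm low}=\sum_{k/\tau\le\delta}\Pi_ku_\tau$ satisfies
\begin{equation}\label{low}
\|u_\tau^{\rm low}\|_{H^4(Q)}=O(e^{-s|\tau|})\quad\text{for every }s>0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1. A right inverse that commutes with rotations.} Put
\[
P_\tau=e^{-\tau x_3}\Delta e^{\tau x_3}=\Delta+2\tau\partial_{x_3}+\tau^2.
\]
Take a cube $(-d,d)^3\supset\overline Q$ and an extension operator, bounded on $L^2$ and on $H^4$, whose values have compact support in the cube. Expand the extension in the functions $e^{i\xi\cdot x}$ with $\xi\in\frac\pi d(\Z^3+\frac12e_3)$. Divide by the symbol $\tau^2-|\xi|^2+2i\tau\xi_3$, whose modulus is at least $\pi|\tau|/d$, and restrict to $Q$. This gives a right inverse of $P_\tau$. Since $P_\tau$ commutes with $T_\theta$, averaging the conjugates of this inverse gives a right inverse $G_\tau$ that commutes with $T_\theta$. Its norm on $L^2(Q)$ and on $H^4(Q)$ is at most $C/|\tau|$.

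\emph{Step 2. The solutions.} Put $w_0=\sum_ka(k/\tau)\Pi_ke^{i\tau\omega\cdot x}$. Then $P_\tau w_0=0$ and $\|w_0\|_{H^4}\le C\tau^4$. If $a\equiv1$, then $w_0=e^{i\tau\omega\cdot x}$. Otherwise write $a(y)=\int\hat a(t)e^{ity}dt$. Since
\[
\tau\omega\cdot R_{t/\tau}x=\tau\omega\cdot x+t\,\omega^\perp\cdot x+O(t^2/|\tau|),
\]
we have, uniformly in $Q$,
\[
w_0=\int\hat a(t)\,T_{t/\tau}e^{i\tau\omega\cdot x}\,dt=e^{i\tau\omega\cdot x}\big(a(\omega^\perp\cdot x)+O(1/|\tau|)\big).
\]
Let $w=(1-G_\tau q)^{-1}w_0$. Then $(P_\tau-q)w=0$, $\|w-w_0\|_{L^2}=O(1/|\tau|)$ and $\|w\|_{H^4}\le C\tau^4$. So $u_\tau=e^{\tau x_3}e^{-\gamma}w$ has the first two properties.

\emph{Step 3. The low modes.} Let $\tau>0$ and fix $s\ge1$. For large $\tau$, the function
\[
w(z)=(1-G_\tau q_z)^{-1}\sum_ke^{ikz}\Pi_kw_0
\]
is $2\pi$-periodic and holomorphic near the strip $|\operatorname{Im}z|\le s$, with values in $H^4(Q)$. For real $z$ it equals $T_zw$. The function $w_0$ has only modes $k>2\delta\tau$, so $\|w(z)\|_{H^4}\le C\tau^4e^{-2\delta\tau s}$ on the line $\operatorname{Im}z=s$. Shift the contour to this line in the formula
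\[
\Pi_k(e^{-\gamma}w)=\frac1{2\pi}\int_0^{2\pi}e^{-ikz}e^{-\gamma_z}w(z)\,dz .
\]
This bounds the $k$-th mode by $C_s\tau^4e^{(k-2\delta\tau)s}$. Summing over $k\le\delta\tau$ and multiplying by $e^{\tau x_3}$ gives $\|u_\tau^{\rm low}\|_{H^4}\le C_se^{(C-\delta s)\tau}$, with $C$ independent of $s$. This proves \eqref{low}. For $\tau<0$, shift to the line $\operatorname{Im}z=-s$ instead.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}]
\emph{Step 1. A sufficient condition.} Let $\omega$ range over a countable dense set of directions, and $a$ over a countable uniformly dense set of real functions in $C_c^\infty((0,\infty))$. For $n\ge1$, let $\mathcal O(\omega,a,n)$ be the set of pairs $(\sigma,U)$ for which there are $\tau>n$ and a solution $u$ of $\dv(\sigma\nabla u)=0$, with trace in $V(U)$, such that
\begin{equation}\label{open}
\|e^{-\tau\zeta_\omega}e^\gamma u-a(\omega^\perp\cdot x)\|_{L^2(Q)}<1/n .
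\end{equation}
This set is open. Indeed, with $\tau$ and the coefficients of the trace $\sum\lambda_k\Pi_kU$ fixed, the left side is continuous in $(\sigma,U)$.

Suppose that $U\in\cU_0$ and that $(\sigma_1,U)$ belongs to all these sets. Let $\sigma_2\in\Sigma$ have the same $U$-data, and fix $\omega$, $a$ and $\lambda\in\R$. In \eqref{identity}, take $u_1$ from \eqref{open}. Take $u_2$ from Lemma~\ref{L5} for $\sigma_2$, with amplitude $1$ and parameter $\lambda-\tau$. The left side vanishes by \eqref{ann}, and letting $n\to\infty$ gives \eqref{moments}. By density, \eqref{moments} holds for all $\omega$ and $a$. Lemma~\ref{L4} gives $\sigma_1=\sigma_2$, so $U$ determines $\sigma_1$.

\emph{Step 2. Density.} Let $\sigma$ be angularly entire, and fix $\omega,a,n$ and $N$. Take $u_\tau$ from Lemma~\ref{L5}. By \eqref{low}, the solution with boundary value $u_\tau-u_\tau^{\rm low}$ differs from $u_\tau$ by $O(e^{-s\tau})$ in $H^1(Q)$, for every $s$. The weight in \eqref{open} is at most $e^{C\tau}$. So this solution satisfies \eqref{open} for some $\tau>\max(n,N/\delta)$.

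Its boundary value has only modes $k>N$. It is therefore an $H^{1/2}$ limit of finite sums $f$ of smooth modes with $k>N$, and \eqref{open} persists for the solution with boundary value some such $f$. Put $F_N=f+\bar f$, so that $f\in V(F_N)$. Tail replacement shows that $\{U:(\sigma,U)\in\mathcal O(\omega,a,n)\}$ is dense. Let $\cU_\sigma$ be the intersection of these dense open sets with $\cU_0$. It is residual, and its elements determine $\sigma$ by Step 1.

\emph{Step 3. The set $\cU$.} Choose a sequence of angularly entire $\sigma_i$ that is dense in $\Sigma$, and define
\[
\cU=\bigcap_i\cU_{\sigma_i}\subset\cU_0.
\]
For $U\in\cU$, each open set $\{\sigma:(\sigma,U)\in\mathcal O(\omega,a,n)\}$ contains every $\sigma_i$ and so is dense. By Step 1, $U$ determines every conductivity in the intersection of these sets.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
\emph{Step 1. A voltage with one break.} Let
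\[
b(\phi)=\sum_l(1+l^2)^{-2}e^{il\phi}.
\]
Since $(1-\partial_\phi^2)^2b$ is a point mass at $0$, the function $b$ lies in $W^{3,\infty}$ on the circle and agrees with an entire function on $(0,2\pi)$. Let $h$ be a profile and $\theta\in[0,2\pi]$. Put $\Theta=(\theta,\theta+2\pi)$ and $f=h\,b(\phi-\theta)$.

Let $\sigma$ be either of the two conductivities, and let $u$ solve \eqref{pde}. Then $w=e^\gamma(u-f)\in H^1_0(Q)$ solves
\[
(-\Delta+q)w=G_0:=e^\gamma\Big(b\,\Delta h+2b\,\nabla'\gamma\cdot\nabla'h+\frac h{r^2}\,(b''+2b'\partial_\phi\gamma)\Big).
\]
Both $G_0$ and $\partial_\phi G_0$ are bounded by $C\|h\|$. Difference quotients with respect to $T_\theta$ show that $w$ and $\partial_\phi w$ belong to $H^1_0(Q)$, with norms at most $C\|h\|$. So $Y=(w,\partial_\phi w)$ has norm at most $C\|h\|$ in $H^1(\Theta;\cE)$, where we take $\rho=1$. By \eqref{system}, it satisfies the equation of Lemma~\ref{L2} with
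\[
\cV(\phi)(w,p)=(0,r^2q\,w),\qquad F(\phi)=-(0,r^2G_0).
\]
The operator $\cV(\phi)$ is bounded by Poincar\'e's inequality. Both $\cV$ and $F$ extend from $\Theta$ to entire functions, because $\gamma$ and $b$ do. Hence $Y$ is holomorphic in $\Theta+i(-s,s)$ and bounded there by $C_s\|h\|$, uniformly in $\theta$.

\emph{Step 2. The unmeasured modes.} For a profile $g$,
\begin{equation}\label{flux}
\langle\Lambda_\sigma f,g\chi(\phi)\rangle=\int(K_0\chi+K_1\chi')\,d\phi,
\end{equation}
where
\[
K_0=\int_\Omega\sigma\,\nabla'u\cdot\nabla'g\;r\,dy,\qquad K_1=\int_\Omega\sigma\,\partial_\phi u\;g\,r^{-1}dy .
\]
Substitute $u=f+e^{-\gamma}w$ and use $|g|\le Cr^2\|g\|$. By Step 1, $K_0$ and $K_1$ are holomorphic in the rectangle and bounded by $C_s\|g\|\|h\|$. The same is true of the primitive $K_2(z)=\int_\theta^z(K_0-m_0)$, where $m_0$ is the mean of $K_0$ over $\Theta$. This primitive vanishes at both ends of $\Theta$, so for $k\ne0$
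\[
\langle\Lambda_\sigma f,ge^{-ik\phi}\rangle=ik\int_\Theta(K_2-K_1)e^{-ik\phi}\,d\phi .
\]
Subtracting the formulas for $\sigma_1$ and $\sigma_2$, we see that the sequence $\langle Bf,ge^{-ik\phi}\rangle$ belongs to $\cS(s,C_s\|g\|\|h\|)$.

By \eqref{ann}, Lemma~\ref{L1}(ii) applies with $\ell=Bf$ and $g=g_j$. The resulting bound extends to all profiles $g$ by density and linearity. Taking the $l$-th Fourier coefficient in $\theta$, we obtain
\begin{equation}\label{decay0}
|\langle B(he^{il\phi}),ge^{ik\phi}\rangle|\le C_s(1+l^2)^2\,|k|\,e^{-s|k|}\,\|g\|\|h\|\qquad(k\ne0).
\end{equation}

Extend $v\in H^4(Q)$ to a compactly supported element of $H^4(\R^3)\subset C^2(\R^3)$. Polynomials of degree two have no modes $|k|\ge3$, so for these $k$ the $2$-jet of $\Pi_kv$ vanishes on the axis. Hence $\Pi_kv=ge^{ik\phi}$, where $g(x)=(\Pi_kv)(r,0,x_3)$ is a $C^2$ limit of profiles and $\|g\|\le C\|v\|_{H^4}$. Since $B$ is symmetric and $s$ is arbitrary, \eqref{decay0} gives, for every $s$,
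\begin{equation}\label{decay}
|\langle B\Pi_kv,\Pi_lv'\rangle|\le C_se^{-s(|k|+|l|)}\|v\|_{H^4}\|v'\|_{H^4}\qquad(|k|,|l|\ge3).
\end{equation}

\emph{Step 3. Conclusion.} Fix $\omega,a,\lambda$ as in Lemma~\ref{L4}. Choose $\delta>0$ and $\tilde a\in C_c^\infty((2\delta,\infty))$ equal to $1$ on the support of $a$. By Lemma~\ref{L5}, take $u_1$ for $\sigma_1$ with amplitude $a$ and parameter $\tau+\lambda$. Take $u_2$ for $\sigma_2$ with amplitude $\tilde a$ and parameter $-\tau$.

Split each $u_i$ into its low part and the rest. By \eqref{low}, the terms of $\langle Bu_1,u_2\rangle$ that contain a low part tend to zero as $\tau\to\infty$. By \eqref{decay}, the remaining term is at most $C_se^{(C-\delta s)\tau}$, with $C$ independent of $s$. So $\langle Bu_1,u_2\rangle\to0$. Now \eqref{identity} and \eqref{cgo} give \eqref{moments}, and Lemma~\ref{L4} completes the proof.
\end{proof}

\subsection{Tensors, tumors and optimal controls}

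\begin{proof}[\bf Proof of Theorem~\ref{T3}]
\emph{Step 1. Continuation in the wedge.} Let $\Theta'=(\phi_0-3d,\phi_0+3d)\subset\Theta$, and let $f\in C^\infty(\overline Q)$ vanish in $Q_{\Theta'}$. Let $A$ be either tensor, and let $u$ solve \eqref{pde}. In $Q_{\Theta'}$ the function $u$ agrees with $u-f\in H^1_0(Q)$. By \eqref{system}, with the corresponding weight $\rho$, the pair $Y=(u,\partial_\phi u)\in L^2(\Theta';\cE)$ solves $Y'=\cA Y$.

On the spectral subspace of $\cA$ for $[-n,n]$, the solution has the form $e^{(\phi-\phi_0)\cA}y_n$. The $L^2$ norm of $Y$ bounds $\|e^{2d|\cA|}y_n\|$ uniformly in $n$. Hence $Y(z)=e^{(z-\phi_0)\cA}Y(\phi_0)$ is holomorphic and bounded in the whole vertical strip $|\operatorname{Re}z-\phi_0|<2d$. Since $\ker\cA=\{0\}$, the mean ergodic theorem gives
\begin{equation}\label{mean}
\frac1T\int_0^TY(\phi_0+it)\,dt\to0,\qquad\frac1T\int_0^TY'(\phi_0+it)\,dt\to0\qquad(T\to\infty).
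\end{equation}

\emph{Step 2. Equality of the currents.} The distribution $\kappa(\chi)=\langle Bf,g_j\chi(\phi)\rangle$ belongs to $H^{-1}$ of the circle. For $\chi$ supported in $\Theta'$, formula \eqref{flux} holds with $\sigma=\rho$. So on $\Theta'$ the distribution $\kappa$ is a difference of two expressions $K_0-K_1'$, where $K_0$ and $K_1$ are fixed bounded linear functionals of $Y(\phi)$. By Step 1, it extends to a bounded holomorphic function in $|\operatorname{Re}z-\phi_0|<d$.

By \eqref{ann} and Lemma~\ref{L1}(iii), $\kappa$ is constant. By \eqref{mean}, the constant is zero. Thus $Bf$ vanishes on all $g_je^{ik\phi}$, and $Bf=0$.

A partition of unity in $\phi$ writes every smooth function that vanishes near the axis as a sum of two functions $f$ of this kind, for two disjoint intervals $\Theta'$. Smooth functions vanishing near the axis are dense in $H^1(Q)$, so $B=0$.
\end{proof}

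\begin{proof}[\bf Proof of Theorem~\ref{T4}]
If $u^0$ is harmonic with trace $f$, then
\begin{equation}\label{mono}
\int_Q(\Id-A^{-1})\nabla u^0\cdot\overline{\nabla u^0}\le\langle(\Lambda_A-\Lambda_{\Id})f,\bar f\rangle\le\int_Q(A-\Id)\nabla u^0\cdot\overline{\nabla u^0}.
\end{equation}
The upper bound is Dirichlet's principle. For the lower bound, integrate $A\xi\cdot\bar\xi\ge2\operatorname{Re}\xi\cdot\bar\eta-A^{-1}\eta\cdot\bar\eta$ with $\xi=\nabla u$ and $\eta=\nabla u^0$, where $u$ solves \eqref{pde}.

For $f\in V(U)$ the middle term is the same for $A_1$ and $A_2$. Hence
\[
\int_{D_1}|\nabla u^0|^2\le C\int_{D_2}|\nabla u^0|^2 .
\]
By Lemma~\ref{L1}(iv), the open set $D_1\setminus\overline{D_2}$ is empty. By symmetry $\overline{D_1}=\overline{D_2}$. If this compact set misses a closed half-plane bounded by the axis, then it misses a wedge, and Theorem~\ref{T3} applies.
\end{proof}

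\begin{proof}[\bf Proof of Corollary~\ref{C}]
The map $\sigma\mapsto\Lambda_\sigma$ is continuous in the operator norm, so minimizers $\sigma_m$ exist. Since $\mathcal K_m(\sigma_m)\le\mathcal K_m(\sigma^*)\le\delta_m^2$,
\[
\frac1m\sum_{j=1}^m\|(\Lambda_{\sigma_m}-\Lambda_{\sigma^*})U^j\|_{H^{-1/2}}^2\le4\delta_m^2 .
\]
These are Riemann sums. So every limit point $\sigma\in W$ satisfies
\[
\int_0^{2\pi}\|(\Lambda_\sigma-\Lambda_{\sigma^*})T_\theta U\|^2_{H^{-1/2}}\,d\theta=0,
\]
and has the same $U$-data as $\sigma^*$. By assumption, or by Theorem~\ref{T2}, $\sigma=\sigma^*$.
\end{proof}

\section{Conclusions}\label{s6}

In three dimensions the rotation scheme supplies only one voltage profile for each angular mode. For a Baire-generic pattern on a smooth body of revolution, these data give the following results.
\begin{itemize}
\item A generic smooth scalar conductivity is determined among all smooth scalar conductivities. The optimal controls converge to it on every compact control set that contains it.
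\item Angularly entire conductivities are distinguished from one another. The explicit pattern \eqref{explicit} also does this.
\item Measurable tensors that are scalar and angle-independent in a common wedge are determined to the same extent as by complete boundary data.
\item In a homogeneous background, the shape of every uniformly more conductive anisotropic tumor with connected complement is determined.
\end{itemize}
The results concern the continuum model, and the proofs give no stability rate. It remains open whether one rotating pattern can distinguish all pairs of smooth conductivities.

\begin{thebibliography}{99}

\bibitem{ABS} U.~G. Abdulla, V. Bukshtynov and S. Seif, \emph{Breast cancer detection through electrical impedance tomography and optimal control theory: theoretical and computational analysis}, arXiv:1809.05936.

\bibitem{ASS} G.~S. Alberti, S. Sanna and M. Santacesaria, \emph{Inverse problems with a single random experiment}, arXiv:2612.13517.

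\bibitem{AS} G.~S. Alberti and M. Santacesaria, \emph{Calder\'on's inverse problem with a finite number of measurements}, Forum Math. Sigma 7 (2019), e35.

\bibitem{Al} G. Alessandrini, \emph{A small collection of open problems}, arXiv:2003.11441.

\bibitem{Cal} A.~P. Calder\'on, \emph{On an inverse boundary value problem}, Seminar on Numerical Analysis and its Applications to Continuum Physics, Soc. Brasil. Mat., 1980, 65--73.

\bibitem{CR} P. Caro and K.~M. Rogers, \emph{Global uniqueness for the Calder\'on problem with Lipschitz conductivities}, Forum Math. Pi 4 (2016), e2.

\bibitem{DKLS} D. Dos Santos Ferreira, Y. Kurylev, M. Lassas and M. Salo, \emph{The Calder\'on problem in transversally anisotropic geometries}, J. Eur. Math. Soc. 18 (2016), 2579--2626.

\bibitem{Ga} S.~J. Gardiner, \emph{Harmonic Approximation}, Cambridge University Press, 1995.

\bibitem{Ge} B. Gebauer, \emph{Localized potentials in electrical impedance tomography}, Inverse Probl. Imaging 2 (2008), 251--269.

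\bibitem{GU} A. Greenleaf and G. Uhlmann, \emph{Local uniqueness for the Dirichlet-to-Neumann map via the two-plane transform}, Duke Math. J. 108 (2001), 599--617.

\bibitem{GE} K.-G. Grosse-Erdmann, \emph{Universal families and hypercyclic operators}, Bull. Amer. Math. Soc. 36 (1999), 345--381.

\bibitem{Ha} P. H\"ahner, \emph{A periodic Faddeev-type solution operator}, J. Differential Equations 128 (1996), 300--308.

\bibitem{H19} B. Harrach, \emph{Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes}, Inverse Problems 35 (2019), 024005.

\bibitem{H26} B. Harrach, \emph{Identifying piecewise polynomial conductivities with a single boundary measurement}, arXiv:2612.09272.

\bibitem{HU} B. Harrach and M. Ullrich, \emph{Monotonicity-based shape reconstruction in electrical impedance tomography}, SIAM J. Math. Anal. 45 (2013), 3382--3403.

\bibitem{Is} V. Isakov, \emph{On uniqueness of recovery of a discontinuous conductivity coefficient}, Comm. Pure Appl. Math. 41 (1988), 865--877.

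\bibitem{KSU} C.~E. Kenig, J. Sj\"ostrand and G. Uhlmann, \emph{The Calder\'on problem with partial data}, Ann. of Math. 165 (2007), 567--591.

\bibitem{Kl} M.~V. Klibanov, \emph{Convexification of restricted Dirichlet-to-Neumann map}, J. Inverse Ill-Posed Probl. 25 (2017), 669--685.

\bibitem{RU} Rakesh and G. Uhlmann, \emph{Uniqueness for the inverse backscattering problem for angularly controlled potentials}, Inverse Problems 30 (2014), 065005.

\bibitem{Ra} A.~G. Ramm, \emph{An inverse scattering problem with part of the fixed-energy phase shifts}, Comm. Math. Phys. 207 (1999), 231--247.

\bibitem{SU} J. Sylvester and G. Uhlmann, \emph{A global uniqueness theorem for an inverse boundary value problem}, Ann. of Math. 125 (1987), 153--169.

\bibitem{SU2} J. Sylvester and G. Uhlmann, \emph{Inverse boundary value problems at the boundary---continuous dependence}, Comm. Pure Appl. Math. 41 (1988), 197--219.

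\bibitem{UW} G. Uhlmann and Y. Wang, \emph{The partial data Calder\'on problem in dimension three}, arXiv:2606.10247.

\end{thebibliography}

\end{document}
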